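# On the matrix-cut rank of the subtour polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook and Dash (2001) proved that the standard linear programming relaxation of the $n$-city traveling salesman problem has rank between $\lfloor n/8\rfloor$ and $n+1$ for the operator that combines semi-definite matrix cuts with Gomory-Chvátal cuts. We show that the upper bound is asymptotically exact: for large $n$ the rank is at least $n-O(n\log\log n/\log n)$. The same holds for the semi-definite operator alone, and the lower bound on the number of semi-definite rounds persists when up to $n\log n$ Gomory-Chvátal rounds are interleaved with them in any order. In contrast, the Sherali-Adams rank of the same relaxation is $(1/2+o(1))n$.

**Key words.** Semi-definite programming, traveling salesman problem, rank of polytopes, cutting planes, lift-and-project.

A linear programming relaxation of a 0-1 problem can be tightened in rounds, by rules that know nothing about the problem at hand. Two classical rules are the rounding procedure of Gomory (1958) and Chvátal (1973) and the semi-definite operator $N_+$ of Lovász and Schrijver (1991). The number of rounds needed to reach the convex hull of the 0-1 solutions is called the rank of the relaxation.

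A natural test case is the subtour relaxation of the traveling salesman problem, due to Dantzig, Fulkerson and Johnson (1954). Chvátal, Cook and Hartmann (1989) showed that its Chvátal rank on $n$ cities is at least $\lfloor n/8\rfloor$. Cook and Dash (2001) extended this bound to the operator $N_*$ that applies both rules in each round, and they proved that $n+1$ rounds of $N_+$ are enough. Both lower bounds embed a hard polytope in the relaxation, at a cost of eight cities per coordinate. Later work has concentrated on integrality gaps. Cheung (2005) showed that the metric gap remains at least $4/3-o(1)$ after $o(n)$ rounds of $N_+$; for other variants of the problem see Watson (2011) and Cheriyan, Gao, Georgiou and Singla (2014). To our knowledge, the leading constant of the rank has not been determined for either $N_+$ or $N_*$.

We prove that the constant is 1 in both cases. We also show that the hierarchy of Sherali and Adams (1990) needs only about half as many levels. Our lower bounds hold for sufficiently large $n$. They concern the exact description of the integer hull and give no constant integrality gap.

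We construct edge weights for which a 2-factor $z$ with many circuits is cheaper than every tour, and we follow a point that puts a small mass on $z$ and the rest on optimal tours. A round of $N_+$ costs us at most one of the edges of $z$ that we are still free to exchange. When a circuit runs short of such edges, a convexity argument lets us merge it with another circuit without spending a round. This step carries the bound beyond $n/2$. To resist Gomory-Chvátal cuts, we arrange that an integral equation satisfied by the remaining optimal tours is either satisfied by $z$ or violated by an enormous amount.

Several ingredients have precedents. Inductions with explicit matrices are used by Cook and Dash (2001) and Goemans and Tunçel (2001), and are cast as games by Buresh-Oppenheim et al. (2006). Rothvoß and Sanità (2017) slow down the Gomory-Chvátal procedure in the cube by forcing useful cuts to have large coefficients. Lemma 3.1 is a directed, weighted relative of the small complexes with prescribed torsion constructed by Speyer (see Lofano and Lutz (2021)) and Newman (2017). Lemma 3.2 uses the deletion method of Erdős (1959). The gluing of paths in Section 5 is modeled on the dynamic program of Bellman (1962) and Held and Karp (1962).

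Section 1 defines the operators, and Section 2 gives three ways of showing that a point survives them. The weights are constructed in Section 3, and the main theorem is proved in Section 4. Section 5 treats the Sherali-Adams hierarchy. Logarithms are natural, and all implied constants are absolute.

## 1 The operators

Let $G=(V,E)$ be the complete graph on $n$ vertices. We identify a set of edges with its incidence vector and write $x(F)=\sum_{e\in F}x_e$. For $W\subseteq V$, the sets $\delta(W)$ and $\gamma(W)$ consist of the edges with exactly one end and with both ends in $W$, respectively. The *subtour polytope* $H$ is given by

$$
x(\delta(\{v\}))=2\ \ (v\in V),\qquad x(\delta(W))\ge 2\ \ (\emptyset\ne W\subsetneq V),\qquad \mathbf 0\le x\le \mathbf 1. \tag{1}
$$

Its 0-1 vectors are the Hamiltonian circuits, or *tours*, and their convex hull is denoted by $H_I$. A *2-factor* is an edge set in which every vertex has degree 2. It can violate (1) only at sets $W$ that are unions of vertex sets of its circuits.

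For $x\in R^E$ put $\overline x=\binom{1}{x}$, the new coordinate having index 0. For a convex set $K\subseteq[0,1]^E$, let $\overline K$ be the cone generated by $\{\overline x:x\in K\}$. A point $x$ belongs to $N_+(K)$ if there is a symmetric positive semi-definite matrix $Y$, with columns $Y_0$ and $Y_e$ $(e\in E)$, such that

$$
Y_0=\operatorname{diag}(Y)=\overline x,\qquad Y_e\in\overline K\ \text{ and }\ Y_0-Y_e\in\overline K\quad(e\in E). \tag{2}
$$

If $a$ and $b$ are integral and $\inf\{a^Tx:x\in K\}>b-1$, then $a^Tx\ge b$ is a *Gomory-Chvátal cut* for $K$. The points of $K$ satisfying all such cuts form the set $K'$. The combined operator is $N_*(K)=N_+(K)\cap K'$.

Each of these operators preserves inclusions and maps $K$ to a convex subset containing all 0-1 vectors of $K$. In particular,

$$
N_+(K')\subseteq N_*(K)\subseteq N_+(K). \tag{3}
$$

The *rank* of $H$ for an operator is the least number of iterations that turn $H$ into $H_I$. The following is Theorem 4.1 of Cook and Dash (2001), with the upper bound in the form established in their proof.

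**Theorem 1.1** *The $N_*$ rank of $H$ is at least $\lfloor n/8\rfloor$, and $N_+^{n+1}(H)=H_I$.* □

## 2 Basic properties

For a vector $z\in R^E$, a set $\Omega$ of tours and a number $t\ge0$, define

$$
\xi(z,\Omega,t)=\overline z+t\sum_{T\in\Omega}\overline T .
$$

Throughout this section, $z$ is a 0-1 vector and $K\subseteq[0,1]^E$ is a convex set containing all tours. Membership of $\xi(z,\Omega,t)$ in $\overline K$ is therefore preserved when $\Omega$ or $t$ is enlarged.

**Lemma 2.1** *Suppose that for each $e\in E$ there is a set $\Omega_e\subseteq\{T\in\Omega:T_e=z_e\}$ with $\xi(z,\Omega_e,t)\in\overline K$. Then $\xi(z,\Omega,t)\in\overline{N_+(K)}$.*

**Proof:** The matrix $Y=\overline z\,\overline z^{T}+t\sum_{T\in\Omega}\overline T\,\overline T^{T}$ is positive semi-definite, and $Y_0=\operatorname{diag}(Y)=\xi(z,\Omega,t)$. One of the vectors $Y_e$ and $Y_0-Y_e$ equals $\xi(z,\{T\in\Omega:T_e=z_e\},t)$, and the other is a non-negative combination of vectors $\overline T$. Both lie in $\overline K$, so $Y/Y_{00}$ satisfies (2). □

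Call the pair $(z,\Omega)$ *$M$-rigid* if, whenever $a$ and $b$ are integral and $a^TT=b$ for all $T\in\Omega$, we have either $a^Tz=b$ or $|a^Tz-b|\ge M$.

**Lemma 2.2** *Let $(z,\Omega)$ be $M$-rigid with $1\le|\Omega|\le\Lambda$, and let $t$ be a positive integer with $t\Lambda<M$. If $\xi(z,\Omega,t)\in\overline K$, then $\xi(z,\Omega,2\Lambda t)\in\overline{K'}$.*

**Proof:** Let $a^Tx\ge b$ be a Gomory-Chvátal cut for $K$. Put $g=b-a^Tz$ and $\sigma=\sum_{T\in\Omega}(a^TT-b)$. Each term of $\sigma$ is a non-negative integer, and we must show that $g\le2\Lambda t\sigma$.

As $a^Tx>b-1$ on $K$, the hypothesis gives $-g+t\sigma>-(1+t|\Omega|)$. By integrality, $g\le t(\sigma+\Lambda)$. If $\sigma\ge1$, this is at most $2\Lambda t\sigma$. If $\sigma=0$, then $a^TT=b$ throughout $\Omega$ and $g\le t\Lambda<M$, so rigidity gives $g\le0$. □

The third property changes $z$ while leaving $K$ fixed.

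**Lemma 2.3** *Let $r\ge3$, and let $\mu_1,\dots,\mu_r\in R^E$ be such that the $r$ vectors $T_l=z+\sum_{j\ne l}\mu_j$ are distinct members of $\Omega$. If $\xi(z+\mu_1,\Omega_1,t)\in\overline K$ for some $\Omega_1\subseteq\Omega$ and $t\ge1$, then $\xi(z,\Omega,3t)\in\overline K$.*

**Proof:** With $\mu=\sum_j\mu_j$, we have $(z+\mu_1)+T_1=2z+\mu$ and $\sum_lT_l=rz+(r-1)\mu$. Put $\alpha=(r-1)/(r-2)\le2$. Eliminating $\mu$ gives

$$
\overline z=\alpha\,(\overline{z+\mu_1}+\overline{T_1})-\frac1{r-2}\sum_{l=1}^r\overline{T_l},
$$

which also holds in the 0th coordinate. Hence $\xi(z,\Omega,3t)-\alpha\,\xi(z+\mu_1,\Omega_1,t)$ is a combination of the vectors $\overline T$, $T\in\Omega$, in which every coefficient is at least $3t-2t-1\ge0$. □

## 3 A valid inequality

Rigidity will come from divisibility by many primes. Each prime is supplied by a small weighted digraph.

**Lemma 3.1** *For every prime $p>3$ there is a bipartite digraph $D_p$ with $O(\log p)$ nodes, arc weights at least $1/12$, and a distinguished directed 8-cycle, such that:*

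*(i) every directed cycle has weight at least 1;*

*(ii) directed 4-cycles exist, and all of them, as well as the distinguished cycle, have weight exactly 1;*

*(iii) if integers are assigned to the arcs so that all the cycles in (ii) have the same sum $g$, then $p$ divides $g$.*

**Proof:** Choose $q\in\{2p,-2p\}$ with $q\equiv1\pmod3$. Starting from $q$, repeatedly replace an even number $s$ by $-s/2$, and an odd number $s\ne1$ by $-s-1$. All the numbers obtained are congruent to 1 modulo 3. An odd one other than 1 has $|s|\ge5$ and becomes $(s+1)/2$ in two steps. So we reach 1 in $O(\log p)$ steps, never exceeding $|q|$ in absolute value. Read backwards, this is a sequence $q_0=1,q_1,\dots,q_k=q$ with

$$
q_i+q_{i-1}+q_{i^*}=0\quad\text{for some } i^*\in\{0,i-1\}\qquad(1\le i\le k). \tag{4}
$$

We first build a digraph whose nodes have colors in $Z_3$, with every arc raising the color by one. It has three kinds of parts.

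- A *hexagon* is a directed cycle $(u_j:j\in Z_6)$ in which $u_j$ has color $j$ modulo 3.
- A *band* between hexagons $(u_j)$ and $(u'_j)$ consists of the twelve arcs $u_j\to u'_{j+1}$ and $u'_{j+2}\to u_j$. It creates six directed triangles $u_ju_{j+1}u'_{j+2}$ and six directed triangles $u'_{j+1}u'_{j+2}u_j$.
- A *torus* has node set $Z_6^2$, colored by the sum of the coordinates, and arcs $x\to x+d_l$, where $d_1=(1,0)$, $d_2=(0,1)$ and $d_3=(-1,-1)$. The arcs in each direction form six parallel directed 6-cycles, called *lines*. The three lines through the origin are hexagons.

Take disjoint hexagons $U_0,\dots,U_k$ and one torus for each $i=1,\dots,k$. Connect the three lines through the origin of the $i$th torus to $U_i$, $U_{i-1}$ and $U_{i^*}$, respectively. Each connection consists of a new intermediate hexagon, a band from the line to it, and a band from it to the relevant $U_j$.

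Give the *value* $q_j$ to the arcs of $U_j$, to the arcs of each connection ending at $U_j$, and to all arcs of the torus at the other end that have the direction of the connected line. An arc of value $s$ receives weight $\frac13+\frac{s}{12q}$ if it lies in a band of a connection, and weight $\frac13-\frac s{6q}$ otherwise. Every weight is at least $1/6$, and $U_k$ has total weight 1.

We next list the directed triangles. The $U_j$, the tori and the intermediate hexagons partition the nodes, and the bands form a simple bipartite graph on these pieces. So a triangle meets at most two pieces. In a band each node has one entering and one leaving arc, so a triangle meeting two pieces is one of the twelve listed above; it has weight 1. Any other triangle lies in a torus and uses each direction once, so it has weight 1 by (4). All remaining directed cycles have length at least 6, and hence weight at least 1.

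Now assign integers to the arcs so that every directed triangle has sum $g$. For a hexagon or line $U$, let $\epsilon(U)$ be its sum minus $2g$. Each of the two families of six triangles in a band uses every band arc once, so hexagons joined by a band have the same $\epsilon$. A line and its translate by one of the other two directions are joined by torus arcs in the pattern of a band. Hence all parallel lines of a torus have the same $\epsilon$. The 36 triangles $(x,\,x+d_1,\,x+d_1+d_2)$ use every arc of the torus once, so the three values of $\epsilon$ in a torus add up to zero. By (4) and induction,

$$
\epsilon(U_i)=q_i\,\epsilon(U_0).
$$

If $U_k$ also has sum $g$, then $-g=q\,\epsilon(U_0)$, and $p$ divides $g$.

Finally, subdivide each arc from color 2 to color 0 by a node of a new color 3, splitting its weight equally. The resulting digraph $D_p$ is bipartite according to the parity of the color. Its directed 4-cycles are the former triangles, and $U_k$ becomes the distinguished 8-cycle. An integer assignment on $D_p$ induces one on the original digraph, so (i)-(iii) follow. □

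From now on $n$ is larger than a suitable absolute constant, and $m$ is an integer with

$$
2\le m\le\frac{\log n}{1000\log\log n}. \tag{5}
$$

Set

$$
h=\lceil n/\log^2n\rceil,\qquad R=\lceil\log^3n\rceil,\qquad P=\lceil n\log^3n\rceil,
$$

and let $\mathcal P$ consist of the first $P$ primes greater than 3. All of them are less than $n^2$.

Partition $V$ into sets $C_1,\dots,C_m$ of size $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$, and choose an oriented circuit spanning each set. These circuits form a 2-factor $z_0$. The successor of a vertex $u$ in $z_0$ is denoted by $u^+$.

For $i<j$ and $p\in\mathcal P$, a *bundle* for $(i,j,p)$ assigns to each node of $D_p$ a list of $R$ vertices, called its *block*. The blocks on one side of the bipartition are taken from $C_i$, and those on the other side from $C_j$.

Given a family of bundles, form a graph $\Gamma$ from $(V,z_0)$ by adding a node $\beta$ for each bundle and joining it to every entry of its blocks. Repeated entries produce parallel edges, which count as a cycle of length 2.

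**Lemma 3.2** *One can choose a bundle for each triple $(i,j,p)$, apart from at most $n$ omitted triples, so that:*

*(a) $\Gamma$ has no cycle of length at most $48m$;*

*(b) for all $i\ne j$ and all $S\subseteq C_i$ with $|S|\ge h$, at most $n$ of the bundles between $C_i$ and $C_j$ have a block in $C_i$ that misses $S$.*

**Proof:** For all triples, choose the entries independently and uniformly from the prescribed sets. A bundle has $O(\log n)$ blocks and at most $B=O(\log^4n)$ entries. A block in $C_i$ misses $S$ with probability at most $(1-h/n)^R\le1/n$. Thus (b) fails for given $i,j,S$ with probability at most

$$
\binom Pn\left(\frac{O(\log n)}n\right)^n\le\left(\frac{O(\log^4n)}{n}\right)^n .
$$

There are at most $m^22^n$ choices of $i,j,S$, so (b) holds with probability $1-o(1)$.

The circuits of $z_0$ are longer than $48m$. A cycle of length at most $48m$ therefore passes through $l$ distinct bundles, where $1\le l\le24m$. It enters and leaves each of them by two different entries. The entry by which it leaves one bundle is within distance $48m$, in $z_0$, of the entry by which it enters the next.

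There are at most $(m^2PB^2)^l$ ways to specify the bundles and the places of these $2l$ entries in their lists. For each specification, the $l$ distance conditions are independent, and each has probability at most $(96m+1)/\lfloor n/m\rfloor\le200m^2/n$. Since $200m^4PB^2/n\le\log^{16}n$, the expected number of specifications meeting their conditions is at most

$$
\sum_{l=1}^{24m}(\log n)^{16l}\le2(\log n)^{384m}\le2n^{0.384}.
$$

With probability $1-o(1)$ there are at most $n$ of them. Discarding one bundle from each gives (a) and preserves (b). □

Fix such a family. By (a), the entries of any one bundle are distinct. Since $P-9n\ge P/2$, part (b) has the following consequence.

**Corollary 3.3** *Let $i\ne j$, and let at most eight sets be given, each of size at least $h$ and each contained in $C_i$ or in $C_j$. In at least $P/2$ bundles between $C_i$ and $C_j$, every block meets every given set on its own side.* □

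Suppose $xy$ is an arc of the digraph of a bundle $\beta$, and let $u$ and $v$ belong to the blocks of $x$ and $y$. We call $(u,v)$ an *arc of $\beta$*, and we call the edge $uv^+$ of $G$ its *link*. The *route* of this link is the path $u,\beta,v,v^+$ in $\Gamma$. By (a), two different routes cannot have the same ends, so a link determines $\beta$, $u$ and $v$. A link joins two different sets $C_i$, so it is not in $z_0$.

Define $w\in R^E$ as follows. Edges of $z_0$ have weight 0, each link has the weight of the corresponding arc of $D_p$, and all other edges have weight $m$.

**Lemma 3.4** *Every tour satisfies*

$$
w^Tx\ge m-1, \tag{6}
$$

*and at most $\Lambda=n^{48m}$ tours satisfy it with equality.*

**Proof:** Let $T$ be a tour with $w^TT\le m-1$. Then $T\setminus z_0$ consists of at most $12(m-1)$ links, and $z_0\setminus T$ has the same size. So $T$ differs from $z_0$ in at most $24m$ edges, which gives the second assertion.

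Regard each edge of $z_0\setminus T$ as its own route. Let $F$ be the union of the routes of all edges in the symmetric difference $T\triangle z_0$. It has at most $48m$ edges, so it is a forest.

Fix an edge $\beta v$ of $F$, where $\beta$ is a bundle. Let $\varphi$ be the proper $\pm1$ coloring of the component of $F-\beta v$ containing $v$, with $\varphi(v)=1$, and set $\varphi=0$ elsewhere. Since $T$ and $z_0$ have the same degrees,

$$
\sum_{xy\in T\setminus z_0}(\varphi(x)+\varphi(y))=\sum_{xy\in z_0\setminus T}(\varphi(x)+\varphi(y)).
$$

All routes have odd length, so an edge whose route avoids $\beta v$ contributes 0. The link of an arc $(v,u)$ of $\beta$ contributes $\varphi(v)=1$, and the link of an arc $(u,v)$ of $\beta$ contributes $\varphi(v^+)=-1$. Thus, among the arcs of $\beta$ whose links are in $T$, equally many enter and leave $v$.

It follows that if $T$ uses any link of $\beta$, then the corresponding arcs of $\beta$ contain a directed cycle. This cycle projects to a closed directed walk in $D_p$, which has weight at least 1. The links of one bundle join only two of the sets $C_i$, and $T$ is connected. So $T$ uses at least $m-1$ bundles, and (6) follows. □

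We now describe how to build tours attaining equality. Take one of the cycles in Lemma 3.1(ii) for a bundle between $C_i$ and $C_j$, and pick a vertex from the block of each of its nodes. In the order of the cycle, write these vertices as $u_1,v_1,\dots,u_s,v_s$, with $u_l\in C_i$, $v_l\in C_j$, and indices modulo $s$. The associated *move* is the vector $\mu\in R^E$ that is

- $+1$ on the links $u_lv_l^+$ and $v_lu_{l+1}^+$,
- $-1$ on the edges $u_lu_l^+$ and $v_lv_l^+$,

and zero elsewhere. The move is *short* if $s=2$ and *long* if $s=4$. In both cases $w^T\mu=1$. The *vertices of the move* are the $u_l$ and $v_l$, and moves are *disjoint* if they have no vertex in common.

Adding a move permutes the successors of its vertices. Hence $z_0$ plus any pairwise disjoint moves is again an oriented 2-factor. No edge is repeated, because distinct arcs have distinct links and no link is in $z_0$.

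**Lemma 3.5** *Let $z$ be the sum of $z_0$ and pairwise disjoint moves, and let $\mu$ be a further move, disjoint from these. Suppose that $v_1,\dots,v_s$ occur in this cyclic order on one oriented circuit of $z$, and that $u_s,\dots,u_1$ occur in this cyclic order on another. Then adding $\mu$ merges the two circuits into one. For a short move the conditions on the order are automatic.*

**Proof:** In $z+\mu$ we pass from $u_l$ to $v_l^+$ and follow the old circuit to $v_{l+1}$. We then pass to $u_{l+2}^+$ and follow the other old circuit to $u_{l+1}$. As $l$ runs from 1 to $s$, this traces a single circuit through all $2s$ segments. □

## 4 Rank of the subtour polytope

Say that a vertex $u$ *owns* the edge $uu^+$ and the links of all arcs $(u,v)$. Every edge has at most one owner, and a move changes only edges owned by its vertices.

A *position* is a triple $(z,I,S)$, with $I\subseteq\{1,\dots,m\}$ and $r=|I|\ge2$, satisfying the following conditions.

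1. The 2-factor $z$ arises from $z_0$ by successively adding $m-r$ disjoint short moves, each of which merges two circuits. Each circuit of $z$ contains exactly one of the sets $C_i$ with $i\in I$.
2. The set $S$ is contained in $\bigcup_{i\in I}C_i$ and contains no vertex of these moves.
3. $|S\cap C_i|\ge5h+2r$ for all $i\in I$.

Thus $S$ is the set of vertices still available for moves. Let $\Omega(z,S)$ be the set of tours of weight $m-1$ that agree with $z$ on every edge not owned by a vertex of $S$. By Lemma 3.4, $|\Omega(z,S)|\le\Lambda$.

Take any ordering $i_1,\dots,i_r$ of $I$, and put $i_{r+1}=i_1$. Repeated use of Corollary 3.3 gives disjoint short moves $\mu_1,\dots,\mu_r$ with vertices in $S$, where $\mu_l$ is between $C_{i_l}$ and $C_{i_{l+1}}$. Indeed, only four vertices of each $S\cap C_i$ are used in total. We call such a sequence a *ring*. Since $w^Tz=m-r$, Lemma 3.5 shows that

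$$
T_l=z+\sum_{j\ne l}\mu_j\qquad(l=1,\dots,r) \tag{7}
$$

are distinct members of $\Omega(z,S)$.

**Lemma 4.1** *Let $(z,I,S)$ be a position and let $\Omega=\Omega(z,S)$. Then $\xi(z,\Omega,1)\in\overline H$, and $(z,\Omega)$ is $2^{P/2}$-rigid.*

**Proof:** If $z$ violates the inequality for $W$ in (1), then $z(\delta(W))=0$ and $W$ is a union of vertex sets of circuits of $z$. Order $I$ so that $C_{i_1}\subseteq W$ and $C_{i_2}\cap W=\emptyset$, and take a ring. The tour $T_r$ contains the four links of $\mu_1$, so $T_r(\delta(W))\ge4$. Its surplus covers the deficit of $z$, which proves the first assertion.

Now let $a$ and $b$ be integral, with $a^TT=b$ for all $T\in\Omega$, and take any ring. By (7), the numbers $a^T\mu_l$ have a common value $g$, and

$$
b-a^Tz=(r-1)g. \tag{8}
$$

The 2-factor $z^*=T_r-\mu_1$ has two circuits, one containing $C_{i_1}$ and the other containing $C_{i_2}$. Also $a^Tz^*=b-g$. Each of $S\cap C_{i_1}$ and $S\cap C_{i_2}$ has at least $4h$ vertices not used by the moves in $z^*$. On each side, select from these vertices four sets of size $h$ lying in four disjoint intervals of the corresponding circuit of $z^*$.

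Apply Corollary 3.3 to these eight sets. Consider one of the resulting bundles, with prime $p$. For each node $x$ of $D_p$, pick a vertex $u_x$ that lies in its block and in one of the selected sets. Every block meets all four sets on its side, so the representatives of the distinguished cycle can be placed in the orders required by Lemma 3.5.

Each cycle in Lemma 3.1(ii) now gives a move $\mu$ with $z^*+\mu\in\Omega$, and hence with $a^T\mu=g$. Assign to each arc $xy$ of $D_p$ the integer

$$
a_{u_xu_y^+}-a_{u_xu_x^+}.
$$

All the cycles in Lemma 3.1(ii) then have sum $g$, so $p$ divides $g$.

Thus $g$ is divisible by at least $P/2$ distinct primes. Either $g=0$ or $|g|\ge2^{P/2}$, and (8) gives rigidity. □

**Theorem 4.2** *There is an absolute constant $C$ such that the following holds for all sufficiently large $n$. Let $K$ be obtained from $H$ by at most*

$$
n-C\,\frac{n\log\log n}{\log n}
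$$

*applications of $N_+$ and at most $n\log n$ applications of the Gomory-Chvátal operator, in any order. Then $K\ne H_I$.*

**Proof:** Take the largest $m$ allowed by (5). Let $H=K_0,K_1,\dots,K_J=K$ be the successive sets. Among the first $j$ operations, let $k_j$ be the number of applications of $N_+$, and let $c_j$ be the number of Gomory-Chvátal rounds. Define the *reserve* of a position with $|I|=r$ to be

$$
|S|-\lceil n/m\rceil-6h(r-1).
$$

We claim that every position with reserve at least $k_j$ satisfies

$$
\xi\bigl(z,\ \Omega(z,S),\ 3^r(2\Lambda)^{c_j}\bigr)\in\overline{K_j}. \tag{9}
$$

The proof is by induction on $j$ and, for fixed $j$, on $r$. The case $j=0$ follows from Lemma 4.1.

Suppose $K_j=K_{j-1}'$. Then (9) holds for the same position with $j-1$ in place of $j$. As $m=o(\log n)$, we have

$$
3^m(2\Lambda)^{n\log n}=\exp\bigl(O(mn\log^2n)\bigr)<2^{P/2}.
$$

So Lemmas 4.1 and 2.2 give (9).

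Suppose instead that $K_j=N_+(K_{j-1})$. Then $k_j=k_{j-1}+1$ and $c_j=c_{j-1}$.

*Case 1: $|S\cap C_i|>5h+2r$ for all $i\in I$.* For an edge $e$, obtain $S_e$ from $S$ by deleting the owner of $e$, if it has one in $S$. Then $(z,I,S_e)$ is a position with reserve at least $k_{j-1}$, and

$$
\Omega(z,S_e)\subseteq\{T\in\Omega(z,S):T_e=z_e\}.
$$

The induction hypothesis and Lemma 2.1 give (9).

*Case 2: $|S\cap C_i|=5h+2r$ for some $i\in I$.* Note that $2m+2\le h$. If $r=2$, then $|S|\le\lceil n/m\rceil+6h$, although the reserve is at least $k_j\ge1$. So $r\ge3$.

Take a ring with $i_1=i$. Put $z_1=z+\mu_1$, and obtain $S_1$ from $S$ by deleting $S\cap C_i$ and the two vertices of $\mu_1$ in $C_{i_2}$. Then $(z_1,I\setminus\{i\},S_1)$ is a position, because the bound in condition 3 drops by 2. We have deleted $5h+2r+2\le6h$ vertices, so the reserve has not decreased. By the induction on $r$,

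$$
\xi\bigl(z_1,\ \Omega(z_1,S_1),\ 3^{r-1}(2\Lambda)^{c_j}\bigr)\in\overline{K_j}.
$$

The vectors $z$ and $z_1$ differ only on edges owned by vertices of $S$, so $\Omega(z_1,S_1)\subseteq\Omega(z,S)$. Lemma 2.3, applied to the tours (7), gives (9). This proves the claim.

Finally, $(z_0,\{1,\dots,m\},V)$ is a position, since $\lfloor n/m\rfloor\ge5h+2m$. Its reserve is

$$
n-\lceil n/m\rceil-6h(m-1)=n-O\!\left(\frac{n\log\log n}{\log n}\right),
$$

which is at least $k_J$ for a suitable $C$. By (9), $K$ contains a convex combination of $z_0$ and tours of weight $m-1$ in which $z_0$ has a positive coefficient. As $w^Tz_0=0$, this point violates (6). □

By (3) and monotonicity, $N_*^k(H)$ contains the set obtained by applying $K\mapsto N_+(K')$ to $H$ a total of $k$ times, and it is contained in $N_+^k(H)$. Theorems 4.2 and 1.1 therefore determine both ranks asymptotically.

**Corollary 4.3** *For large $n$, the $N_*$ rank and the $N_+$ rank of $H$ both lie between $n-O(n\log\log n/\log n)$ and $n+1$. In particular, both equal $(1-o(1))n$.* □

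The true order of the second term remains open.

Theorem 4.2 also holds for the asymmetric relaxation, in which all in-degrees and out-degrees equal 1 and at least one unit leaves each non-empty proper subset of $V$. Orient the edges of $z_0$ as $(u,u^+)$ and the links as $(u,v^+)$, and give every other arc weight $m$. A directed tour of weight at most $m-1$ is determined by its underlying undirected tour, which has the same weight, so Lemma 3.4 still applies. In the first part of Lemma 4.1, two links of $\mu_1$ leave $W$, which covers a deficit of 1. The rest of the proof is unchanged.

## 5 The Sherali-Adams hierarchy

A point $x^*$ belongs to *level $k$* of the Sherali-Adams hierarchy for $H$ if there is a linear functional $L$ on polynomials of degree at most $k+1$, respecting the relations $x_e^2=x_e$, such that

$$
L(1)=1,\qquad L(x_e)=x_e^*\ \ (e\in E),\qquad L(g\,\Pi)\ge0. \tag{10}
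$$

Here $g\ge0$ ranges over the constraints (1), with an equation counted as two inequalities, and $\Pi$ ranges over the products of at most $k$ factors of the form $x_e$ or $1-x_e$. By Farkas' lemma, (10) then holds for every linear inequality $g\ge0$ valid for $H$. The *Sherali-Adams rank* is the least $k$ for which level $k$ equals $H_I$.

**Theorem 5.1** *For all sufficiently large $n$, the Sherali-Adams rank of $H$ is greater than $\lfloor n/2\rfloor-\lceil n/\log^2n\rceil$ and at most $\lceil n/2\rceil+1$.*

**Proof:** For the lower bound, use the construction of Section 3 with $m=2$, and put $k=\lfloor n/2\rfloor-h$. Let $L$ be the average over $z_0$ and all tours of weight 1. A product $g\,\Pi$ is non-negative at all of these points unless $g=x(\delta(C_1))-2$ and $\Pi(z_0)=1$. In that case its only negative value is $-2$, at $z_0$. Corollary 3.3 gives a short move $\mu$ that avoids the owners of the edges occurring in $\Pi$, and $g\,\Pi$ has value 2 at the tour $z_0+\mu$. Hence (10) holds. But $L(w^Tx)<1$, so the resulting point violates (6).

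For the upper bound, put $k=\lceil n/2\rceil+1<n$, and let $x^*$ and $L$ satisfy (10). We construct a random tour with mean $x^*$.

Write $x^A=\prod_{e\in A}x_e$. If $|A|\le k$, then $L(x^A)\ge0$, and

$$
L(x^A)=0\quad\text{if } A \text{ contains a circuit or three edges at one vertex.} \tag{11}
$$

Indeed, if $F\subseteq A$ is such a circuit or triple, then $x(F)\le|F|-1$ is valid for $H$. Multiplying its slack by $x^A$ gives $-L(x^A)\ge0$.

For a sequence $\pi=(v_0,\dots,v_j)$ of distinct vertices with $1\le j\le k$, let $y(\pi)=L(x^A)/(2n)$, where $A$ is the edge set of the path $\pi$. If $j<k$, multiply the degree equation at either end of $\pi$ by $x^A$. By (11), this shows that $y(\pi)$ is the sum of $y$ over the extensions of $\pi$ by one vertex at that end. Since $x^*(E)=n$, it follows that $y$ is a probability distribution on the paths of each fixed length $j\le k$. It also follows that the edge in any given place of the random path equals $e$ with probability $x_e^*/n$.

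Put $s=\lfloor n/2\rfloor$. The *frame* of a path $\pi=(v_0,\dots,v_{s+1})$ consists of its interior vertex set $W$ and the tuple $(v_0,v_1,v_s,v_{s+1})$. A *complement* of this frame is a path $(v_s,v_{s+1},\dots,v_0,v_1)$ with interior $V\setminus W$. It has length $k$, and its union with $\pi$ is a tour. Every path of length $k$ is a complement of exactly one frame.

Fix a frame, and put $e=v_0v_1$, $f=v_sv_{s+1}$, $X=x(\gamma(W))$ and $X'=x(\gamma(V\setminus W))$. After squares are reduced, $\binom Xj$ is the sum of $x^A$ over the $j$-element subsets $A$ of $\gamma(W)$. If $j=s-1$ and $A\cup\{e,f\}$ is not of the kind described in (11), then $A$ is a path from $v_1$ to $v_s$ spanning $W$. The same reasoning applies to $V\setminus W$. So the paths with this frame, and the complements of this frame, have total probabilities

$$
\frac1{2n}L\left(x_ex_f\binom X{s-1}\right)\qquad\text{and}\qquad\frac1{2n}L\left(x_ex_f\binom{X'}{n-s-1}\right), \tag{12}
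$$

respectively.

The degree equations imply $X'=X+n-2s$. We may make this substitution in (12), since the polynomials have degree at most $k$. For even $n$ the two expressions then coincide. For odd $n$ they differ by $L\bigl(x_ex_f\binom Xs\bigr)/(2n)$. This vanishes by (11), because any $s$ edges within $W$ contain a circuit.

Now draw a path of length $s+1$ according to $y$, and then draw a complement of its frame with probability proportional to $y$. Since the two quantities in (12) agree, the second path is also distributed according to $y$. Each of the $n$ places in the resulting tour is a fixed place in one of the two paths, so it is occupied by a given edge $e$ with probability $x^*_e/n$. The tour therefore contains $e$ with probability $x_e^*$, and $x^*\in H_I$. □
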